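\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}_{\epsilon}}
\newcommand{\tr}{\mathsf{tr}}

\title{A short proof of convergence\\ for Mahalanobis diffusion maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rare transitions in molecular systems are often studied in collective variables, where the noise is anisotropic and depends on position. Evans, Cameron and Tiwary (2021) found the small-bandwidth limit of the Mahalanobis diffusion map for a general diffusion matrix and renormalization parameter $\alpha$. They deduced that $\alpha=1/2$ yields the generator of such dynamics. We give a short, self-contained proof of their theorem. After rescaling, the kernel is a product of two values of one function. Taylor's formula in one variable and the product rule then give the limit in divergence form, and the only integrals to evaluate are the mass and the covariance of a Gaussian. Two derivatives suffice in place of four. The original statement leaves the conditions on the sampling density implicit. We show that its tails need no condition if $\alpha<2$. If $\alpha\ge2$, a Gaussian lower bound suffices, which is less than the original proof uses, and an example shows that some condition is necessary.
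\end{abstract}

\section{Introduction}

\subsection{Motivation}
The committor of a diffusion process is the probability of reaching one metastable state before another. It solves a boundary value problem for the generator of the process. When the dimension is too high for a mesh, one can replace the generator with a matrix built from sampled data by a diffusion map. For dynamics in collective variables, this step is justified by the main theorem of Evans, Cameron and Tiwary \cite[Section 3.2]{ECT}.

The limiting operator is simple, but its derivation in \cite{ECT} is long, and many of the coefficients computed along the way cancel at the end. It is natural to look for a proof in which they never appear.

\subsection{An overview}
Coifman and Lafon \cite{CL} introduced the renormalization parameter $\alpha$ and found the limiting operators for isotropic kernels. Singer and Coifman \cite{SC} proposed the Mahalanobis kernel for diffusion matrices that come from a change of variables, which allows a reduction to the isotropic case.

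The proof in \cite[Appendix C]{ECT} removes this restriction by a direct calculation. The kernel is expanded in a series on a shrinking ellipsoid and integrated term by term. The result is used to expand the density estimate, and then the renormalized operator. A further calculation with Gaussian fourth moments and Jacobi's formula identifies the drift \cite[Appendix D]{ECT}. The sequel \cite{ECT2} relies on the same expansion.

There is also a geometric route. Berry and Sauer \cite{BS} expanded general local kernels on compact manifolds and associated a Riemannian metric with each symmetric one. Xu \cite{Xu} recently showed that a smooth, symmetric, nondegenerate divergence on a compact manifold equals a squared geodesic distance up to a fourth-order error, and deduced the limit of the unnormalized graph Laplacian. Near the diagonal, the Mahalanobis exponent is such a divergence if the diffusion matrix is smooth. This explains the form of the limit. To prove the theorem of \cite{ECT} in this way, one needs the geodesic comparison and a kernel expansion in normal coordinates, and one must still treat the renormalization and the unbounded domain. A related divergence-form limit for Finsler distances on compact manifolds is obtained in \cite{DBK}.

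Several ideas used below have precedents. Alfaro et al.\ \cite[Section 3]{AGKPS} formally derive local limits of heterogeneous jump processes, with the drift expressed through derivatives of the second moment of the kernel. Theirs is the closest calculation to ours that we know. Geometric means of weights underlie the square root approximation of generators \cite{LFW}. Ting, Huang and Jordan \cite{THJ} use the fact that kernel weights matter only up to errors of the order of the squared kernel width. Our product rule \eqref{eq:product} is the classical ground-state identity. The covering argument for \eqref{eq:cover} is standard in kernel regression \cite[Chapter 5]{GKKW}. We prove everything we use from this list.

\subsection{The goal and a summary of results}
Our goal is a simpler proof of the full theorem of \cite{ECT}, including unbounded domains and all real $\alpha$. The results are as follows.
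\begin{itemize}
\item We obtain the limit from a factorization of the kernel and one application of Taylor's formula (Lemma \ref{lem:local}). No series, higher Gaussian moments, expansions of determinants or geodesics are needed. The order-$\epsilon$ correction to the density estimate is never computed.
\item The limit comes out in divergence form, so the case $\alpha=1/2$ needs no further calculation.
\item The hypotheses on the diffusion matrix and the test function are weaker than in \cite{ECT}. We also show that the theorem holds for all positive $C^2$ densities exactly when $\alpha<2$.
\end{itemize}

Section \ref{sec:background} fixes the notation. The theorem is stated in Section \ref{sec:results} and the counterexample for $\alpha\ge2$ in Section \ref{sec:example}. Section \ref{sec:conclusion} concludes. The proofs are in the appendices, and Appendix \ref{app:main} alone contains the whole proof of the theorem.

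\section{Background}
\label{sec:background}

\subsection{Dynamics in collective variables}
As in \cite{ECT}, the state space is $\M=\mathbb{T}^{\ell}\times\R^{d-\ell}$, where $0\le\ell\le d$ and $\mathbb{T}^{\ell}$ is a product of intervals with their endpoints identified. We regard functions on $\M$ as functions on $\R^d$ that are periodic in the first $\ell$ coordinates. Let $\Pi_x\subset\R^d$ be the period cell centered at $x$, so that $\|y-x\|$ is the distance in $\M$ for $y\in\Pi_x$. Let $R$ be half the smallest period. If $\ell=0$, then $\Pi_x=\R^d$ and $R=\infty$. We write $B(x,r)$ for an open Euclidean ball and $|M|$ for the determinant of a matrix $M$.

The overdamped Langevin dynamics with free energy $F$, diffusion matrix $M$ and inverse temperature $\beta$ has invariant density $Z^{-1}e^{-\beta F}$ and generator
\begin{equation}
\label{eq:generator}
\mathcal{L}f=\beta^{-1}e^{\beta F}\,\nabla\cdot\big(e^{-\beta F}M\nabla f\big)
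=\big(-M\nabla F+\beta^{-1}\nabla\cdot M\big)^\top\nabla f+\beta^{-1}\tr(M\nabla\nabla f).
\end{equation}

\subsection{Mahalanobis diffusion maps}
Put $A=M^{-1}$ and let $\rho$ be the sampling density on $\M$. The Mahalanobis kernel and the density estimate are
\[
k_\epsilon(x,y)=\exp\Big(-\frac{(y-x)^\top[A(x)+A(y)](y-x)}{4\epsilon}\Big),
\qquad
\rho_\epsilon(x)=\int_{\Pi_x}k_\epsilon(x,y)\rho(y)\,dy.
\]
Dividing the kernel by $\rho_\epsilon^\alpha(y)$ and then normalizing it to a Markov kernel leads to the operator
\begin{equation}
\label{eq:Lea}
\mathcal{L}_{\epsilon,\alpha}f(x)=\frac1\epsilon\left(
\frac{\int_{\Pi_x}k_\epsilon(x,y)\rho_\epsilon^{-\alpha}(y)\rho(y)f(y)\,dy}
{\int_{\Pi_x}k_\epsilon(x,y)\rho_\epsilon^{-\alpha}(y)\rho(y)\,dy}-f(x)\right).
\end{equation}
It is the continuum counterpart of the matrix produced by the algorithm {\tt mmap} of \cite{ECT}.

\section{Theoretical results}
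\label{sec:results}

\subsection{The assumptions}
\begin{definition}
A function $\varphi$ has \emph{moderate growth} if $|\varphi(y)|\le Ce^{C\|y\|^2}$ for some $C$ and all $y$.
\end{definition}
This includes all functions of polynomial growth and all continuous functions on $\mathbb{T}^d$.

\begin{assumption}
\label{as:M}
The matrix $M$ is symmetric positive definite at each point, and $A=M^{-1}$ is $C^2$. The entries of $A$ and their first derivatives have moderate growth.
\end{assumption}
\begin{assumption}
\label{as:f}
The function $f$ is $C^2$ and has moderate growth.
\end{assumption}
\begin{assumption}
\label{as:rho}
The probability density $\rho$ is positive and $C^2$. If $\alpha\ge2$, then $1/\rho$ has moderate growth.
\end{assumption}

Assumptions \ref{as:M} and \ref{as:f} follow from those of \cite{ECT}, which ask for four derivatives, polynomial growth and a positive lower bound on $|A|$.

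No hypothesis on $\rho$ is written in the theorem of \cite{ECT}, but Assumption \ref{as:rho} is implicit there. The limit formula divides by $\rho^{1-\alpha}$ and differentiates it twice. The proof applies to $\rho^{1-\alpha}$ an expansion established for functions of polynomial growth, so for $\alpha>1$ it needs $1/\rho$ to grow at most polynomially. Section \ref{sec:example} shows that the statement is false for $\alpha\ge2$ if the tails of $\rho$ are unrestricted.

\subsection{The limiting operators}
\begin{theorem}
\label{thm:main}
Let $\alpha\in\R$ and $x\in\M$, and let Assumptions \ref{as:M}--\ref{as:rho} hold. Then the integrals in \eqref{eq:Lea} converge for small $\epsilon$, and
\begin{equation}
\label{eq:limit}
\lim_{\epsilon\to0}\mathcal{L}_{\epsilon,\alpha}f(x)=\frac{1}{2w}\nabla\cdot(wM\nabla f)(x),
\qquad w=\rho^{2-2\alpha}|M|^{1/2-\alpha}.
\end{equation}
With $\sigma=\rho^{1-\alpha}$, this limit equals
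\begin{equation}
\label{eq:ECT}
\begin{split}
\frac{\tr\big(M[\nabla\nabla(\sigma f)-f\nabla\nabla\sigma]\big)}{2\sigma}
&+\frac\alpha2\,\frac{\tr\big(M[\nabla(\sigma f)-f\nabla\sigma](\nabla|A|)^\top\big)}{\sigma|A|}\\
&-\frac{[\nabla(\sigma f)-f\nabla\sigma]^\top\omega_1}{\sigma},
\end{split}
\end{equation}
where
\begin{equation}
\label{eq:omega}
\omega_1=\frac{|M|^{-1/2}}{4(2\pi)^{d/2}}\int_{\R^d}e^{-z^\top Az/2}\,\big(z^\top[(z\cdot\nabla)A]z\big)\,z\,dz.
\end{equation}
\end{theorem}

Expression \eqref{eq:ECT} is the limit as stated in \cite{ECT}, and \eqref{eq:omega} is their $\omega_1$ after the substitution $z\mapsto\sqrt\epsilon z$. (They take this integral over $\M$ in the statement and over $\R^d$ in the proof. The difference vanishes as $\epsilon\to0$.) Theorem \ref{thm:main} is proved in Appendix \ref{app:main}.

For $\alpha=1/2$ we have $w=\rho$. Comparing \eqref{eq:limit} with \eqref{eq:generator} gives the result needed for committors.

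\begin{corollary}
Let Assumptions \ref{as:M} and \ref{as:f} hold, and let $\rho=Z^{-1}e^{-\beta F}$ be a probability density with $F\in C^2$. Then $\mathcal{L}_{\epsilon,1/2}f(x)\to\frac\beta2\mathcal{L}f(x)$ as $\epsilon\to0$, for every $x\in\M$.
\end{corollary}

\section{An example: not every density is admissible for $\alpha\ge2$}
\label{sec:example}
Far from the bulk of the data, $\rho_\epsilon^{-\alpha}$ is large and competes with the decay of the kernel. The following example shows that the threshold $2$ in Assumption \ref{as:rho} cannot be raised.

\begin{proposition}
\label{prop:example}
Let $\M=\R$ and $A(s)=1+s^2/(1+s^2)$. There is a smooth, bounded, positive probability density $\rho$ for which the denominator in \eqref{eq:Lea} is infinite at $x=0$ for all $\alpha\ge2$ and all $\epsilon\in\{1,\frac12,\frac13,\dots\}$.
\end{proposition}

This diffusion coefficient satisfies the assumptions of \cite{ECT}, yet the Markov kernel does not exist for these $\epsilon$. Reading the quotient in \eqref{eq:Lea} as zero for compactly supported $f$ does not help, since then $\mathcal{L}_{\epsilon,\alpha}f(0)=-f(0)/\epsilon$. The density is constructed in Appendix \ref{app:example}.

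\section{Conclusion}
\label{sec:conclusion}
The Mahalanobis kernel is a product of two Gaussian factors, one for each endpoint of a jump. The factor at the starting point dominates the local integrals. The factor at the other endpoint is expanded together with the test function, and the product rule recombines the two into a divergence. This gives the theorem of Evans, Cameron and Tiwary and its corollary under weaker hypotheses. As in their statement, the convergence is pointwise and no rate is asserted.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
Throughout, $0<\epsilon\le1$, and $c,C$ are positive constants that may change from line to line. Define
\[
\G h(x)=\epsilon^{-d/2}\int_{\Pi_x}k_\epsilon(x,y)h(y)\,dy,\qquad
g_z(x)=e^{-z^\top A(x)z/4},\qquad D=z\cdot\nabla,
\]
where $\nabla$ acts on the space variable and $z\in\R^d$ is a parameter. The mass and the covariance of a Gaussian give
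\begin{equation}
\label{eq:gauss}
\int_{\R^d}g_z^2\,dz=m:=(2\pi)^{d/2}|M|^{1/2},\qquad \int_{\R^d}g_z^2\,zz^\top dz=mM.
\end{equation}
For $x$ in a compact set and all $y,z$, positive definiteness gives
\begin{equation}
\label{eq:decay}
g_z(x)\le e^{-c\|z\|^2},\qquad k_\epsilon(x,y)\le e^{-c\|y-x\|^2/\epsilon}.
\end{equation}
We use two lemmas. The first computes the limit, and the second discards distant points.

\begin{lemma}
\label{lem:local}
Let $\M=\R^d$ and let $h$ be $C^2$ with compact support.
\begin{enumerate}
\item[(a)] $\G h=mh+O(\epsilon)$ uniformly on compact sets.
\item[(b)] If $h=uf$ near $x$, where $u,f\in C^2$, $u(x)>0$ and $f(x)=0$, then
\[
\lim_{\epsilon\to0}\epsilon^{-1}\G h(x)=\frac1{2u}\nabla\cdot(mu^2M\nabla f)(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $k_\epsilon(x,x+\sqrt\epsilon z)=g_z(x)\,g_z(x+\sqrt\epsilon z)$, we have
\[
\G h(x)=\int_{\R^d}g_z(x)\,(g_zh)(x+\sqrt\epsilon z)\,dz.
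\]
Apply Taylor's formula to $t\mapsto(g_zh)(x+tz)$. The linear term is odd in $z$ and integrates to zero, so
\[
\G h(x)=m(x)h(x)+\epsilon\int_{\R^d}\int_0^1(1-s)\,g_z(x)\,[D^2(g_zh)](x+s\sqrt\epsilon z)\,ds\,dz.
\]
Because $g_z\le1$ and $h$ has compact support, $|D^2(g_zh)|\le C(1+\|z\|)^6$ everywhere. By \eqref{eq:decay}, the integrand is dominated by $C(1+\|z\|)^6e^{-c\|z\|^2}$. This proves (a).

In case (b), dominated convergence gives $\epsilon^{-1}\G h(x)\to\frac1{2u}\int vD^2(vf)\,dz$, where $v=g_zu$ and all functions are evaluated at $x$. By the product rule,
\begin{equation}
\label{eq:product}
vD^2(vf)=D(v^2Df)+fvD^2v.
\end{equation}
The last term vanishes at $x$, and $D(v^2Df)=\nabla\cdot(u^2g_z^2\,zz^\top\nabla f)$. Integrate in $z$ and use \eqref{eq:gauss}. The divergence commutes with the integral by \eqref{eq:decay}.
\end{proof}

The second lemma is immediate on $\mathbb{T}^d$, where $c\epsilon^{d/2}\le\rho_\epsilon\le1$. Its proof is needed only for unbounded $\M$.

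\begin{lemma}
\label{lem:tail}
For fixed $x$ and $r>0$, as $\epsilon\to0$,
\[
\int_{\Pi_x\setminus B(x,r)}k_\epsilon(x,y)\,\rho_\epsilon^{-\alpha}(y)\,\rho(y)\,(1+|f(y)|)\,dy=O(e^{-c/\epsilon}).
\]
\end{lemma}

\begin{proof}
Since $\rho_\epsilon\le1$, we may assume $\alpha\ge1$. For $n\ge1$ let
\[
S_n=\{y\in\Pi_x:\ nr\le\|y-x\|<(n+1)r\}.
\]
Write $E$ for any bound of the form $C\epsilon^{-C}e^{Cn^2}$ with $C$ independent of $n$, $\epsilon$ and $y$. Products and fixed positive powers of such bounds have bounds of the same form.

For $y\in S_n$, Assumption \ref{as:M} bounds the gradient of $\log k_\epsilon(y,\cdot)$ by $E$ on $B(x,(n+1)r+1)$. Enlarge this bound so that $\delta:=1/E<\min(1,R)$. Then
\begin{equation}
\label{eq:lower}
\rho_\epsilon(y)\ge e^{-1}k_\epsilon(y,p)\int_{B(p,\delta)\cap\Pi_y}\rho
\qquad\text{for }p=x\text{ and for }p=y.
\end{equation}
The domain of integration is the whole ball if $p=y$, and contains an orthant of the ball if $p=x$. So its volume is at least $c\delta^d$.

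Use a cubic grid to cut $S_n$, up to a null set, into at most $C(n/\delta)^d$ pieces $U$ of positive volume and diameter less than $\delta$. By \eqref{eq:lower} with $p=y$, we have $\rho_\epsilon\ge e^{-1}\int_U\rho$ on $U$. Hence $\int_U\rho/\rho_\epsilon\le e$, and
\begin{equation}
\label{eq:cover}
\int_{S_n}\rho/\rho_\epsilon\le E.
\end{equation}

On $S_n$ we have $1+|f|\le E$, so it remains to bound the factor $k_\epsilon(x,y)\rho_\epsilon^{1-\alpha}(y)$.
\begin{itemize}
\item If $\alpha<2$, take $p=x$ in \eqref{eq:lower}. As $\rho\ge c$ on $B(x,1)$, we get $1/\rho_\epsilon(y)\le E/k_\epsilon(x,y)$. The factor is at most $E\,k_\epsilon(x,y)^{2-\alpha}$.
\item If $\alpha\ge2$, take $p=y$. Assumption \ref{as:rho} gives $1/\rho_\epsilon(y)\le E$. The factor is at most $E\,k_\epsilon(x,y)$.
\end{itemize}
In both cases it is at most $Ee^{-cn^2/\epsilon}$ by \eqref{eq:decay}. The integral in the lemma is therefore at most
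\[
C\epsilon^{-C}\sum_{n\ge1}e^{(C-c/\epsilon)n^2}=O(e^{-c/(2\epsilon)}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The integrals in \eqref{eq:Lea} converge for small $\epsilon$ by Lemma \ref{lem:tail}. Neither side of \eqref{eq:limit} changes when a constant is added to $f$, so assume $f(x)=0$. Then
\begin{equation}
\label{eq:ratio}
\mathcal{L}_{\epsilon,\alpha}f(x)=\frac{\epsilon^{-1}\G(u_\epsilon f)(x)}{\G u_\epsilon(x)},
\qquad u_\epsilon:=\rho\,(\G\rho)^{-\alpha}.
\end{equation}
Put $u=\rho^{1-\alpha}m^{-\alpha}$. Fix $0<r<R/4$ and a smooth cutoff $0\le\chi\le1$ that is supported in $B(x,3r)$ and equals $1$ on $B(x,2r)$. The support of $\chi$ lies in $\Pi_y$ for every $y\in B:=B(x,r)$. So, at points of $B$, Lemma \ref{lem:local} applies to $\chi\rho$, $\chi u$ and $\chi uf$ whether or not $\M=\R^d$.

\medskip\noindent{\bf The limit.}
On $B$, the bound \eqref{eq:decay} gives $\G((1-\chi)\rho)\le\epsilon^{-d/2}e^{-c/\epsilon}$. Lemma \ref{lem:local}(a) then gives $\G\rho=m\rho+O(\epsilon)$, so the error $\eta_\epsilon:=u_\epsilon-\chi u$ is $O(\epsilon)$ uniformly on $B$. It follows that
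\[
\G\eta_\epsilon(x)=O(\epsilon),\qquad \G(\eta_\epsilon f)(x)=O(\epsilon^{3/2}).
\]
Indeed, on $B$ we use \eqref{eq:decay} and $|f(y)|\le C\|y-x\|$. Outside $B$, the contributions of $u_\epsilon$ and $\chi u$ are exponentially small by Lemma \ref{lem:tail} and by \eqref{eq:decay}, respectively.

We may thus replace $u_\epsilon$ with $\chi u$ in \eqref{eq:ratio}. By Lemma \ref{lem:local}, the denominator tends to $mu$ and the numerator to $\frac1{2u}\nabla\cdot(mu^2M\nabla f)$. Since $mu^2$ is a constant multiple of $w$, this proves \eqref{eq:limit}.

\medskip\noindent{\bf The form \eqref{eq:ECT}.}
Since $D(g_z^2)=-\frac12g_z^2\,z^\top(DA)z$, formulas \eqref{eq:omega} and \eqref{eq:gauss} give
\[
\omega_1=-\frac1{2m}\int_{\R^d}z\,D(g_z^2)\,dz=-\frac{\nabla\cdot(mM)}{2m}.
\]
Also $\nabla(\sigma f)-f\nabla\sigma=\sigma\nabla f$ and $\nabla\log u=\nabla\log\sigma+\frac\alpha2\nabla\log|A|$. Hence \eqref{eq:ECT} equals
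\[
\frac12\tr(M\nabla\nabla f)+(\nabla\log u)^\top M\nabla f+\frac{(\nabla\cdot(mM))^\top\nabla f}{2m}
=\frac{\nabla\cdot(mu^2M\nabla f)}{2mu^2}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:example}}
\label{app:example}
\begin{proof}
Write $k_\epsilon(s,y)=e^{-Q(s,y)/(4\epsilon)}$, where $Q(s,y)=(y-s)^2(A(s)+A(y))$. We first check that for $y>0$,
\begin{equation}
\label{eq:Q}
Q(s,y)\ge Q(0,y)-72\qquad\text{if }s\notin(y/48,\,2y).
\end{equation}
If $s\le0$ or $s\ge2y$, this holds because $(y-s)^2\ge y^2$ and $A(s)\ge A(0)$. If $0\le s\le y/48$, then
\[
Q(s,y)-Q(0,y)=\frac{(y-s)^2s^2}{1+s^2}-(2ys-s^2)(1+A(y))\ge\frac{y^2}{8}\min(s^2,1)-6ys.
\]
The right-hand side is at least $-72$ when $s\le1$ and is nonnegative when $s\ge1$.

Let $(\epsilon_n)_{n\ge1}$ be a sequence in $\{1,\frac12,\frac13,\dots\}$ that takes each value infinitely often. Set
\[
y_n=100^n,\qquad I_n=[y_n,\,y_n+1/y_n],\qquad b_n=k_{\epsilon_n}(0,y_n)\le e^{-y_n^2/2}.
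\]
Choose a smooth probability density $\psi$ supported in $[0,1]$ and define
\[
\rho(s)=Z^{-1}\Big(e^{-s^4}+\sum_{n\ge1}b_ny_n\,\psi\big(y_n(s-y_n)\big)\Big),
\]
where $Z$ makes the total mass $1$. This density is smooth, bounded and positive. Its $n$th bump has mass $b_n/Z$ and is supported in $I_n$.

Fix $\epsilon\in\{1,\frac12,\frac13,\dots\}$ and consider only those $n$ with $\epsilon_n=\epsilon$. Constants may now depend on $\epsilon$, but not on $n$. Since $|\partial_yQ(0,y)|\le8y$ for $y>0$, we have $cb_n\le k_\epsilon(0,y)\le Cb_n$ on $I_n$. For $y\in I_n$, the interval $(y/48,2y)$ meets no other bump. So \eqref{eq:Q} gives
\[
\rho_\epsilon(y)\le e^{18/\epsilon}k_\epsilon(0,y)+Z^{-1}\Big(b_n+\int_{y_n/48}^\infty e^{-s^4}ds\Big)\le Cb_n,
\]
where the last step uses $b_n\ge e^{-3y_n^2/(4\epsilon)}$. As $\rho_\epsilon\le1$, for every $\alpha\ge2$ we obtain
\[
\int_{I_n}k_\epsilon(0,y)\rho_\epsilon^{-\alpha}(y)\rho(y)\,dy
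\ge\int_{I_n}k_\epsilon(0,y)\rho_\epsilon^{-2}(y)\rho(y)\,dy
\ge c\,b_n\cdot b_n^{-2}\cdot b_n=c.
\]
There are infinitely many such $n$, so the integral over $\R$ is infinite.
\end{proof}

\end{document}
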